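# On the constraints which commute with G-convergence

Claude

*Autonomous unpublished manuscript*

We minimize the energy $\int_\Omega a_n\nabla u\cdot\nabla u$, plus lower order terms, on a fixed weakly closed set $K\subset H^1_0(\Omega)$, where $\Omega\subset R^d$ is a bounded Lipschitz domain. For $d\geq3$ we determine all sets $K$ such that the optimal values converge whenever the symmetric, uniformly elliptic matrices $a_n$ G-converge. The proof shows that for $d\geq 3$ every non-concentrating oscillation on $\{\nabla u\neq0\}$ is, along a subsequence and up to an arbitrarily small error in $H^1$, the corrector of $u$ for some G-convergent sequence. The criterion also holds for convex sets in the plane. It fails for general sets in the plane and for convex sets on the line. For convex $K$ and $d\geq2$, convergence of the optimal solutions is equivalent to a compactness property of Murat's type.

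## Introduction

Suppose that a sequence of quadratic forms $\langle A_nu,u\rangle$ G-converges, so that its free minimum problems converge. We ask for which sets $K$ the minimum problems constrained to $K$ must converge as well.

Pedemonte [16] obtained a positive answer, in an abstract space, for the constraint $\|Su-y\|\leq\varepsilon$ with $S$ of finite rank. For second order elliptic operators, the original setting of G-convergence [17], the answer is also positive for obstacles [2]. This can be derived from Murat's compactness lemma ([14], [3]; see [1] for an extension of the lemma). Pointwise bounds on the gradient, on the contrary, change the limit energy [8]. As far as we know, no necessary and sufficient condition on $K$ was available, even for convex sets. We give one for elliptic operators. It covers all weakly closed sets if $d\geq3$ and all closed convex sets if $d\geq2$, with no locality or regularity assumption.

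In the first section we show that values, quasi-solutions and multipliers behave well if $K$ absorbs oscillations (condition (2) below). This is the easy direction, and it follows classical lines.

In the second section we treat convex sets, $d\geq 2$. We prove that a form of Murat's lemma is not only sufficient but necessary for the convergence of optimal solutions, even if the perturbations have arbitrarily small contrast (theorem 1).

In the third section we prove the main analytic result (theorem 2): if $d\geq3$, correctors approximate every oscillation which vanishes where the limit has zero gradient. Thus even the maximum principle is no obstruction. The ellipticity ratio does not depend on $n$, although the oscillation may involve an unbounded number of length scales. The closest results known to us concern single fields: their exact realizability ([6], [5]) and the sign of the corrector's determinant [4]. We borrow currents along closed curves from [6], thin wires from [7], randomly shifted grids from [15], and the selection of a quiet range of scales from the regularity lemma (see [18]).

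In the fourth section we deduce the characterization of the constraints (theorem 3) and show by examples that the restrictions on the dimension are needed. The classification of nonconvex constraints in the plane remains open.

In the fifth section we apply the results to the constraint of [16] when $S$ has infinite rank.

## Notations and statement of the problem

Let $\Omega\subset R^d$ be a bounded Lipschitz domain and $X=H^1_0(\Omega)$, with norm $\|u\|=\|\nabla u\|_2$. Distances in $X$ refer to this norm. For $0<\alpha\leq\beta$, $\mathcal M(\alpha,\beta)$ is the set of measurable symmetric matrix fields with $\alpha I\leq a\leq\beta I$. We write $A_n=-\operatorname{div}(a_n\nabla\,\cdot)$.

A *G-convergent sequence* is a sequence $a_n$, $n=0,1,2,\dots$, contained in one class $\mathcal M(\alpha,\beta)$, such that $A_n^{-1}f\rightharpoonup A_0^{-1}f$ for every $f\in X^*$. We put
$$R_nu=A_n^{-1}A_0u,$$
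and call $R_nu-u$ the *corrector* of $u$.

Throughout, $K\subset X$ is nonempty and sequentially weakly closed. Given $\lambda\geq0$ and $f\in X^*$, the $n$-th problem is to minimize
$$F_n(u)=\langle A_nu,u\rangle+\lambda\|u\|_2^2-2\langle f,u\rangle,\qquad u\in K.\tag{1}$$
We call $K$ *stable* if $\min_KF_n\to\min_KF_0$ for every G-convergent sequence and all $\lambda$, $f$.

An *oscillation* is a sequence $w_n\rightharpoonup0$ in $X$ with $|\nabla w_n|^2$ equi-integrable. It is *carried* by a measurable set $E$ if $\nabla w_n\to0$ in $L^2(\Omega\setminus E)$. A *Lipschitz null sequence* is a sequence bounded in $W^{1,\infty}(\Omega)$ which tends to zero uniformly. Our criterion, which involves no operator, is
$$\operatorname{dist}(u+w_n,K)\to0\quad\text{for every }u\in K\text{ and every oscillation carried by }\{\nabla u\neq0\}.\tag{2}$$

For vectors with $J\cdot q>0$ we put
$$b(J,q)=\frac{J\otimes J}{J\cdot q}+I-\frac{q\otimes q}{|q|^2}.\tag{3}$$
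This matrix is symmetric and positive definite. It is continuous and homogeneous of degree zero in $(J,q)$, and $b(J,q)q=J$, $b(q,q)=I$.

## Standard results

Each class $\mathcal M(\alpha,\beta)$ is compact and metrizable for G-convergence. Along a G-convergent sequence, $a_n\nabla R_nu\rightharpoonup a_0\nabla u$ in $L^2$. If $u_n\rightharpoonup u$, the div-curl lemma gives $a_n\nabla R_nu\cdot\nabla u_n\to a_0\nabla u\cdot\nabla u$ in distributions (see [17], [11]).

By Meyers' estimate ([13], [10]), $A_n^{-1}f$ is bounded in some $W^{1,p}$, $p>2$, when $f\in L^\infty$. By density, $|\nabla R_nu|^2$ is equi-integrable for every $u\in X$. So the above products converge weakly in $L^1$. Expanding the square, we get for $u_n\rightharpoonup u$ and every measurable $E$
$$\int_Ea_n\nabla u_n\cdot\nabla u_n=\int_Ea_0\nabla u\cdot\nabla u+\int_Ea_n\nabla(u_n-R_nu)\cdot\nabla(u_n-R_nu)+o(1).\tag{4}$$

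We shall use Lipschitz truncation ([9], theorem 2.5). If $w_n\rightharpoonup0$ in $X$ and $\eta>0$, there are a Lipschitz null sequence $h_n\in X$ and a bounded sequence $M_n\geq1$ such that
$$|\nabla h_n|\leq M_n,\qquad\limsup M_n^2\,|\{h_n\neq w_n\}|\leq\eta.\tag{5}$$
If $w_n$ is an oscillation, $\limsup\|w_n-h_n\|$ is therefore as small as we wish for small $\eta$.

Finally, let $w_n$ be an oscillation and $\varphi\in L^\infty$, or let $w_n$ be a Lipschitz null sequence and $\varphi\in L^2$. Then there is an oscillation $\tilde w_n$ with
$$\nabla\tilde w_n-\varphi\nabla w_n\to0\quad\text{in }L^2.\tag{6}$$
Indeed, take $\tilde w_n=\varphi_{k(n)}w_n$, where $\varphi_k\in C_c^\infty(\Omega)$ tends to $\varphi$ in $L^2$ (boundedly in the first case) and $k(n)\to\infty$ slowly.

## 1. Convergence of values and correctors

LEMMA 1. *Fix a G-convergent sequence. The values converge for all $\lambda$, $f$ if and only if*
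$$\operatorname{dist}(R_nu,K)\to0\quad\text{for every }u\in K.\tag{7}$$
*In this case, let $u_n\in K$ satisfy $F_n(u_n)-\min_KF_n\to0$. Then a subsequence converges weakly to an optimal solution $\bar u$ of the limit problem, and along it $A_nu_n\to A_0\bar u$ strongly in $X^*$.*

Proof. Assume (7). The sequence $u_n$ is bounded, so $u_n\rightharpoonup\bar u\in K$ for a subsequence. Given $u\in K$, choose $v_n\in K$ with $v_n-R_nu\to0$. By (4),
$$F_0(\bar u)+\alpha\limsup\|u_n-R_n\bar u\|^2\leq\limsup F_n(u_n)\leq\lim F_n(v_n)=F_0(u).$$
Hence $\bar u$ is optimal and $u_n-R_n\bar u\to0$. This gives $A_nu_n\to A_0\bar u$ and $F_n(u_n)\to F_0(\bar u)$. The argument applies to every subsequence, so the values converge.

Conversely, let $u\in K$ and take $f=\lambda u$. Convergence of the values gives
$$\limsup_n\ \min_{v\in K}\big(\langle A_nv,v\rangle+\lambda\|v-u\|_2^2\big)\leq\langle A_0u,u\rangle.$$
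Letting $\lambda\to\infty$ slowly with $n$, we find $v_n\in K$ with $v_n\rightharpoonup u$ and $\limsup\langle A_nv_n,v_n\rangle\leq\langle A_0u,u\rangle$. By (4), $v_n-R_nu\to0$, q.e.d. ∎

The last assertion of the lemma gives strong convergence of the multipliers $f-\lambda u_n-A_nu_n$.

PROPOSITION 1. *In every dimension, (2) implies that $K$ is stable.*

Proof. By (4) with $u_n=R_nu$ and $E=\{\nabla u=0\}$, the corrector of $u$ is an oscillation carried by $\{\nabla u\neq0\}$. So (2) implies (7), q.e.d. ∎

## 2. Convex constraints

Oscillations of small amplitude are always correctors.

LEMMA 2. *Let $\alpha<1<\beta$. There is $\gamma>0$ with the following property. Let $u\in X$, let $\varphi$ be measurable with $|\varphi|\leq\gamma|\nabla u|$, and let $h_n$ be a Lipschitz null sequence with $|\nabla h_n|\leq1$. Then, along a subsequence, there are G-convergent $a_n\in\mathcal M(\alpha,\beta)$ such that*
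$$\nabla R_nu-\nabla u-\varphi\nabla h_n\to0\quad\text{in }L^2.$$

Proof. Put $a_n=b(\nabla u,\nabla u+\varphi\nabla h_n)$, and $a_n=I$ where $\nabla u=0$. For small $\gamma$ these matrices belong to $\mathcal M(\alpha,\beta)$. Extract a G-convergent subsequence. By (6) choose $w_n\rightharpoonup 0$ with $\nabla w_n-\varphi\nabla h_n\to0$. Then $A_n(u+w_n)\to-\Delta u$ strongly. Thus $z_n=u+w_n-R_nu\rightharpoonup0$ while $A_nz_n$ converges strongly. Hence $\langle A_nz_n,z_n\rangle\to0$, q.e.d. ∎

Let $E_K$ be the union of the sets $\{\nabla u\neq\nabla v\}$, with $u,v$ in a countable dense subset of $K$. All elements of $K$ have the same gradient a.e. outside $E_K$. If $K$ is convex, the $n$-th problem has a unique solution $u_n$.

THEOREM 1. *Let $d\geq2$ and let $K$ be convex. The following are equivalent.*

(i) *For some $\alpha<\beta$, we have $u_n\rightharpoonup u_0$ for every G-convergent sequence in $\mathcal M(\alpha,\beta)$, $\lambda=0$ and every $f$.*

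(ii) *We have $u_n\rightharpoonup u_0$ for every G-convergent sequence and all $\lambda$, $f$.*

(iii) *If $\mu_n\rightharpoonup\mu$ in $X^*$ and $\sup_n\sup_{u\in K}\langle\mu_n,u\rangle<\infty$, then $g_n=(-\Delta)^{-1}(\mu_n-\mu)$ satisfies $\nabla g_n\to0$ in measure on $E_K$.*

(iv) *We have $\operatorname{dist}(u+w_n,K)\to0$ for every $u\in K$ and every oscillation carried by $E_K$.*

Proof. Clearly (ii) implies (i).

*(i) implies (iii).* Multiplying the functionals by a constant, we may assume $\alpha<1<\beta$. Consider a G-convergent sequence in $\mathcal M(\alpha,\beta)$. For $u\in K$ let $\pi_nu$ be the solution corresponding to $f=A_0u$. It is the projection of $R_nu$ on $K$ for the scalar product defined by $A_n$, and $\pi_nu\rightharpoonup u$ by (i). Projections are nonexpansive, so for $u,v\in K$
$$\limsup\langle A_n(\pi_nu-\pi_nv),\pi_nu-\pi_nv\rangle\leq\langle A_0(u-v),u-v\rangle.$$
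By (4),
$$\pi_nu-\pi_nv-R_n(u-v)\to0.\tag{8}$$
Keeping $v$ fixed, we get $\limsup\|\pi_nu-R_nu\|\leq C_0$, where $C_0$ depends on $\alpha,\beta,\|v\|$ but neither on $u$ nor on the sequence.

Let $\mu_n,g_n$ be as in (iii) and $h_n$ as in lemma 2. Pass to a subsequence such that $\nabla g_n\cdot\nabla h_n\rightharpoonup\theta$ in $L^2$, and consider the continuous seminorm
$$N(u)=\int_\Omega|\theta|\,|\nabla u|.$$
Given $u\in K$, apply lemma 2 with $\varphi=\gamma|\nabla u|\operatorname{sign}\theta$. Then
$$\langle\mu_n,R_nu\rangle=\langle\mu,R_nu\rangle+\int\nabla g_n\cdot\nabla R_nu\to\langle\mu,u\rangle+\gamma N(u).$$
Since $\pi_nu\in K$, there is a constant $C_1$ such that
$$\langle\mu,u\rangle+\gamma N(u)\leq C_1\quad\text{for every }u\in K.\tag{9}$$

Now let $k(x)=d^{-1/2}\sum_i\sin x_i$ and $k_n(x)=k(nx)/n$. The field $\nabla k$ has mean zero and, since $d\geq2$, does not take its values in a line. Hence there is $c>0$ such that the mean of $|e+\gamma\nabla k|$ is at least $1+2c$ for every unit vector $e$. Given $u,v\in K$, apply lemma 2 to $u-v$, $k_n$ and $\varphi=\gamma|\nabla(u-v)|$. By (8) and periodic averaging,
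$$\lim N(\pi_nu-\pi_nv)\geq(1+2c)N(u-v).$$

Suppose $N(u-v)>0$. Replacing $u,v$ by $\pi_nu,\pi_nv$ with $n$ large multiplies $N(u-v)$ by at least $1+c$, and changes $\langle\mu,u\rangle$ and $\langle\mu,v\rangle$ as little as we wish. By iteration, $N$ is unbounded on a subset of $K$ on which $\mu$ is bounded. This contradicts (9).

So $\theta=0$ a.e. on $E_K$. Therefore $\int_{E_K}\nabla g_n\cdot\nabla h_n\to0$ for every Lipschitz null sequence. Take for $h_n$ the truncations (5) of $g_n$. Then
$$\limsup\int_{E_K\cap\{h_n=g_n\}}|\nabla g_n|^2\leq\sqrt\eta\,\sup\|g_n\|,\qquad\limsup|\{h_n\neq g_n\}|\leq\eta.$$
As $\eta$ is arbitrary, (iii) follows.

*(iii) implies (iv).* By separation there are $\mu_n$ with $\|\mu_n\|\leq1$ and
$$\operatorname{dist}(u+w_n,K)=\langle\mu_n,u+w_n\rangle-\sup_{v\in K}\langle\mu_n,v\rangle\leq\langle\mu_n,w_n\rangle.$$
The suprema are bounded above, so (iii) applies to every weakly convergent subsequence. Along it, $\langle\mu_n,w_n\rangle=\int\nabla g_n\cdot\nabla w_n+o(1)$. The integral over $E_K$ tends to zero by equi-integrability. The integral over the complement tends to zero because $w_n$ is carried by $E_K$.

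*(iv) implies (ii).* Define $\tilde F_n$ as in (1), but with the energy integrated over $E_K$ only. On $K$ it differs from $F_n$ by a constant, so it has the same minimizer. Let $u_n\rightharpoonup\bar u$ for a subsequence. By (6) and (iv) there are $v_n\in K$, $v_n\rightharpoonup u_0$, with
$$\nabla v_n-\nabla u_0-1_{E_K}\nabla(R_nu_0-u_0)\to0\quad\text{in }L^2.$$
By (4) with $E=E_K$,
$$\tilde F_0(\bar u)\leq\liminf\tilde F_n(u_n)\leq\lim\tilde F_n(v_n)=\tilde F_0(u_0).$$
Hence $\bar u=u_0$, q.e.d. ∎

REMARK. For a one-sided obstacle constraint the $\mu_n$ in (iii) have a sign, and (iii) follows from Murat's lemma in the form given in [3]. Theorem 1 shows that this mechanism is the only possible one for convex constraints.

## 3. Realization of oscillations

In this section $d\geq3$ and $Q=(0,1)^d$. We modify a given function slightly, so that a divergence free current runs uphill through most of the domain. A large conductivity on the support of the current then makes the function almost a solution.

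The hyperplanes $x_i\in\ell Z$ and $x_i-x_k\in\ell Z$ cut $R^d$ into open simplices of equal volume, of $d!$ shapes up to translation. A *grid of ratio* $L$, where $L\geq2$ is an integer, is the nested sequence of these triangulations with $\ell=\ell_j=\ell_0L^{-j}$, $j\geq0$, all translated by the same vector $z$. We call $j$ the level.

Let $\mathcal P_j$ be the space of continuous functions which are affine on the simplices of level $j$. Let $\delta_j(x)$ be the distance from $x$ to the boundaries of these simplices. Note that $\delta_{j+1}\leq\delta_j$.

LEMMA 3. *Given $M,\eta,\rho,\bar\ell>0$, there are $L$ and $\kappa>0$ with the following property. If $w\in W_0^{1,\infty}(Q)$, $|\nabla w|\leq M$ and $|w|\leq\kappa$, there are a grid of ratio $L$ with $\ell_0\leq\bar\ell$ and functions $\phi_j\in\mathcal P_{j+1}$, zero for large $j$, such that*
$$\Big\|\nabla w-\sum_j\nabla\phi_j\Big\|_{L^2(Q)}\leq\eta,\tag{10}$$
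$$\phi_j=0\ \text{ where }\delta_j\leq\ell_{j+1},\qquad\sum_{i\geq j}|\phi_i|\leq\frac\rho4\,\delta_j\qquad\text{for every }j.\tag{11}$$

Proof. Here $C$ depends only on $d$. Extend $w$ periodically and write $w=\sum\hat w(k)e_k$, where $e_k=e^{ik\cdot x}$, $k\in2\pi Z^d$. Let $r$ be a large integer, $L=r^r$ and $\ell_0=r^{-s}$. We shall choose $s\in\{1,\dots,r\}$ and $z\in Q$ by averaging. Fix $j^*$ such that $\sum_{|k|>L^{j^*}}|k|^2|\hat w(k)|^2\leq1/r$.

Let $\vartheta$ be smooth and radial, $0\leq\vartheta\leq1$, equal to $1$ for $|k|\leq1$ and to $0$ for $|k|\geq2$. Let $w^j$ be obtained from $w$ by the Fourier multiplier
$$\vartheta_j(k)=\vartheta(r\ell_{j+1}k)-\vartheta(\ell_jk/r^2).$$
Both terms are mollifications at a scale at most $\ell_j/r^2$, so $|w^j|\leq CM\ell_j/r^2$.

Mollifying the indicator of $\{\delta_j>3\ell_j/r\}$ at the scale $\ell_j/r$, we get a function $\chi_j$ which vanishes where $\delta_j\leq2\ell_j/r$. It equals $1$ outside a subset of $Q$ of measure at most $C/r$, and $|\nabla^m\chi_j|\leq C(r/\ell_j)^m$ for $m=1,2$. With $I_{j+1}$ the nodal interpolation in $\mathcal P_{j+1}$, put
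$$\phi_j=I_{j+1}(\chi_jw^j)\quad\text{for }j\leq j^*,\qquad\phi_j=0\quad\text{for }j>j^*.$$
Then $\phi_j=0$ where $\delta_j\leq\ell_j/r$, and $|\phi_j|\leq CM\ell_j/r^2$. At a point $x$, only the indices $i\geq j$ with $\ell_i/r<\delta_j(x)$ contribute to the sum in (11). This sum is therefore at most $CM\delta_j(x)/r$, and (11) holds for large $r$.

Write $W_zw=\sum\phi_j$. The linear operator $W_z$ is conjugate to $W_0$ by the translation $z$. Parseval's identity in the variable $z$ gives
$$\int_Q\|\nabla(w-W_zw)\|_2^2\,dz=\sum_k|\hat w(k)|^2\,\|\nabla(e_k-W_0e_k)\|_2^2.\tag{12}$$
The $\vartheta_j$ are supported in the disjoint bands $r^2/\ell_j\leq|k|\leq2/(r\ell_{j+1})$. In the $j$-th band,
$$\|\nabla(e_k-I_{j+1}(\chi_je_k))\|_2\leq C|k|r^{-1/2}+C\ell_{j+1}|k|^2\leq C|k|r^{-1/2}.$$
So the last factor in (12) is always at most $C|k|^2$, and at most $C|k|^2/r$ if $\vartheta_j(k)=1$ for some $j\leq j^*$.

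For $2r^{r+2}\leq|k|\leq L^{j^*}$, the latter condition can fail only if $r^{-1}<\ell_j|k|<2r^2$ for some $j$. Since $\ell_j=r^{-s-jr}$, this happens for at most four values of $s$. The mean of (12) over $s$ is thus at most
$$C(M^2+1)/r+Cr^{2r+4}\kappa^2.$$
Choose $r$ large and then $\kappa$ small, q.e.d. ∎

The next lemma leads a current through a function with a bounded number of scales.

LEMMA 4. *Fix $\rho,B,\tau>0$ and $L$. For every integer $m\geq1$ there are $c_m\in(0,1)$ and an integer $m^*>m$ with the following property. Let $T$ be a simplex of level $i$ in a grid of ratio $L$. Let $v=q\cdot x+\phi$ on $T$, where $|q|\leq B$, $\phi\in\mathcal P_{i+m}$, $|\phi|\leq\rho\delta_i/4$, and $\phi=0$ where $\delta_i\leq\ell_{i+m}$. Let $e$ be a unit vector with $e\cdot q\geq\rho/2$.*

*Then there are $\zeta\in W_0^{1,\infty}(T)$, a vector field $J$ on $T$, and a family $\mathcal G$ of simplices of level $i+m^*$ in $T$, such that*

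(a) *$J-e$ is divergence free with compact support in $T$, $|J|+|\nabla\zeta|\leq1/c_m$, and $\int_T|\nabla\zeta|^2\leq\tau|T|$;*

(b) *$J\cdot\nabla(v+\zeta)\geq c_m|J|$ a.e.;*

(c) *on each simplex of $\mathcal G$, $\zeta=0$, $J$ is constant, $|J|\geq c_m$ and $J\cdot\nabla v\geq\frac34\rho|J|$;*

(d) *$\mathcal G$ covers $\{|\nabla v|\geq\rho\}$ up to measure $\tau|T|$.*

Proof. By scaling we may assume that $i=0$, $\ell_0=1$ and $T$ is fixed. The admissible pairs $(q,\phi)$, with $|q|\geq\rho/2$, form a compact subset of a finite dimensional space. We first fix one pair, and treat at once all unit vectors $e$ with $e\cdot q\geq\rho/4$. Constants may depend on the pair, but not on $e$.

*Step 1: cylinders.* By Vitali's theorem, choose finitely many disjoint closed right circular cylinders $Z_k'$, each contained in a simplex of level $m$ on which $|\nabla v|\geq\frac78\rho$, with axis parallel to $\nabla v$. Choose them so that slightly smaller concentric cylinders $Z_k\subset\operatorname{int}Z_k'$ cover $\{|\nabla v|\geq\frac78\rho\}$ up to measure $\tau|T|/2$.

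Put $t=q\cdot x$. Since $|\phi|<|q|\operatorname{dist}(\cdot,\partial T)$, the values of $v$ lie in the open interval $t(T)$. Let $\Sigma$ be the compact union of $\operatorname{supp}\phi$ and the $Z_k'$. Choose $t_-<t_+$ in $t(T)$ such that both $t$ and $v$ map $\Sigma$ into $(t_-,t_+)$.

*Step 2: diverting the current.* By convexity there are $s>0$ and affine coordinates $(t,y)\in R\times R^{d-1}$ such that $T$ contains the segment $y=0$, $t_--s\leq t\leq t_++s$. For these $t$, let $g(t,\cdot)$ be the gauge of the section $\{y:(t,y)\in T\}$. It is Lipschitz in $(t,y)$ on bounded sets, and $y\cdot\nabla_yg=g\geq c|y|$. Put
$$\bar g=g+s^{-1}\operatorname{dist}(t,[t_-,t_+]).$$
Choose $0<\theta_1<\theta_2<1$ with $\bar g<\theta_1$ on $\Sigma$, and put
$$H=\{\bar g<\theta_1\},\qquad D=\{\bar g\leq\theta_2\}.$$
Then $\Sigma\subset H\subset D\Subset T$. The open sets $H$ and $T\setminus D$ are connected, as is seen by moving radially in $y$ towards the axis or towards $\partial T$.

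Let $\chi=\Theta(\bar g)$, where $\Theta$ is smooth and nondecreasing, $0$ below $\theta_1$ and $1$ above $\theta_2$. Extend $\chi$ by $1$ outside $D$. In our coordinates $e=(e_0,e')$ with $e_0=e\cdot q$. Define
$$J_1=\frac{e_0}{d-1}\big(\operatorname{div}_y(\chi y),\,-\partial_t(\chi y)\big)+\frac1{d-2}\big(0,\,\operatorname{div}_y[\chi(e'\otimes y-y\otimes e')]\big).$$
This field is bounded and divergence free. It vanishes on $H$ and equals $e$ outside $D$. Its $t$-component is $e_0(\chi+\Theta'(\bar g)g/(d-1))$, while $|J_1|\leq C(\chi+\Theta'(\bar g)|y|)$. Hence
$$J_1\cdot q\geq c|J_1|.\tag{13}$$

*Step 3: wires.* Take distinct small vectors $y_k$. Since $d\geq3$, there are pairwise disjoint smooth embedded closed curves $\gamma_k$ in $T$, each made of six consecutive arcs:

1. the segment from $(t_--s,y_k)$ to $(t_-,y_k)$;
2. an arc in $H$;
3. the axis of $Z_k'$, in the direction of $\nabla v$;
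4. an arc in $H$;
5. the segment from $(t_+,y_k)$ to $(t_++s,y_k)$;
6. an arc in $T\setminus D$.

We require that the curves meet the cylinders only along their third arcs. This is possible because $H\setminus\bigcup Z_k'$ is connected.

Near arcs 1, 3 and 5 the function $v$ is affine, and it increases along them. Its values on arc 3 lie strictly between $t_-$ and $t_+$. So there is a smooth function $v_k$, defined near arcs 1–5, which equals $v$ near arcs 1, 3, 5 and has positive derivative along all five arcs.

A smooth arc has zero $H^1$ capacity when $d\geq3$. Hence there are smooth functions $\omega_k$, equal to $1$ near arcs 2 and 4, supported arbitrarily close to them, and with arbitrarily small $H^1$ norm. Put
$$\zeta=\sum_k\omega_k(v_k-v).$$
For a suitable choice of the $\omega_k$, the Lipschitz function $\zeta$ is supported in $H\setminus\bigcup Z_k'$ and $\int|\nabla\zeta|^2\leq\tau|T|$. Moreover $v+\zeta=v_k$ near arcs 1–5 of $\gamma_k$.

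*Step 4: currents in the wires.* Parametrize $\gamma_k$ by arc length $\sigma$. Choose a smooth periodic orthonormal normal frame $\nu_1,\dots,\nu_{d-1}$, constant along arc 3. Consider the tube
$$\Gamma_k(\sigma,\xi)=\gamma_k(\sigma)+r_k(\sigma)\sum_l\xi_l\nu_l(\sigma),\qquad|\xi|\leq1.$$
Here $r_k$ is smooth and equals the radius of $Z_k$ along the axis of $Z_k$. It decreases to a constant $r_0$ within a fixed compact part of the interior of arc 3, and equals $r_0$ elsewhere.

For small $r_0$ the tubes are embedded, disjoint and contained in $T$, and their parts over arc 6 miss $D$. Over arcs 1–5 we have $\partial_\sigma[(v+\zeta)\circ\Gamma_k]>0$. On arc 3 this holds because $\nu_l\perp\nabla v$, and on the other arcs by continuity.

Define $J_2\circ\Gamma_k=\partial_\sigma\Gamma_k/|\det D\Gamma_k|$, and $J_2=0$ outside the tubes. This field is divergence free, since for smooth $\varphi$
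$$\int J_2\cdot\nabla\varphi=\sum_k\iint\partial_\sigma(\varphi\circ\Gamma_k)\,d\sigma\,d\xi=0.$$
It satisfies $J_2\cdot\nabla(v+\zeta)\geq c|J_2|$ on $D$. On $Z_k$ it is a constant positive multiple of $\nabla v$.

Put $J=J_1+\epsilon J_2$. On $D$, (b) follows from the last inequality and (13), because $\nabla(v+\zeta)=q$ wherever $J_1\neq0$. Outside $D$ we have $J=e+\epsilon J_2$ and $\nabla(v+\zeta)=q$, so (b) holds for small $\epsilon>0$. Let $\mathcal G$ consist of the simplices of level $m^*$ contained in some $Z_k$. For all large $m^*$ they fill the cylinders $Z_k$ up to measure $\tau|T|/2$.

*Step 5: uniformity.* The same $\zeta$, $J$ and $\mathcal G$ satisfy (a)–(d), with a smaller constant, for every pair sufficiently close to $(q,\phi)$. Indeed (b) persists under small uniform changes of $\nabla v$, and we have worked with $\rho/4$ and $\frac78\rho$ in place of $\rho/2$ and $\rho$. A finite covering of the set of pairs gives $c_m$ and $m^*$, q.e.d. ∎

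We now remove the bound on the number of scales.

LEMMA 5. *Given $M\geq1$ and $\eta>0$, there are $\kappa,c>0$ with the following property. Let $|p|=1$ and $w\in W_0^{1,\infty}(Q)$, $|\nabla w|\leq M$, $|w|\leq\kappa$. Then there are $\psi\in W_0^{1,\infty}(Q)$ and a field $J$, with $J-p$ divergence free and compactly supported in $Q$, such that*
$$\|\nabla\psi-\nabla w\|_2\leq\eta,\qquad|\{|J|<c\}|\leq\eta,$$
$$|\nabla\psi|+|J|\leq1/c,\qquad J\cdot(p+\nabla\psi)\geq c|J|\quad\text{a.e.}$$

Proof. Assume $\eta<1/4$ and put $\eta'=\eta^2/M^2$. It is enough to obtain the conclusion with $9\eta$ in place of $\eta$.

Fix a cube $Q'\Subset Q$ with $|Q\setminus Q'|\leq\eta'$, and $\omega\in C_c^\infty(Q)$ equal to $1$ near $\overline{Q'}$. Choose $r_1>0$ such that $\psi_\xi(x)=\omega(x)\,\xi\cdot x$ satisfies $|\nabla\psi_\xi|\leq\eta$ for $|\xi|\leq r_1$.

*Step 1: a martingale avoids most points.* We claim that there is $\rho\in(0,1/2)$, depending only on $d,M,\eta$, with the following property. Let $Y_j$ be a finite $R^d$-valued martingale on a subset of $Q$, with $Y_0=0$ and $\|Y_j\|_2\leq2M$. Then for some $|\xi|\leq r_1$ we have
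$$\rho\leq|p+\xi+Y_j|\leq1/\rho\quad\text{for every }j,\tag{14}$$
outside a set of measure at most $\eta'$.

Put $j_0=0$, and let $j_{k+1}$ be the first $j>j_k$ with $|Y_j-Y_{j_k}|\geq\rho$. By orthogonality of the increments, the number $\nu(x)$ of such moves satisfies $\int\nu\leq4M^2/\rho^2$. For fixed $x$, the vectors $\xi$ violating the lower bound in (14) lie in $1+\nu(x)$ balls of radius $2\rho$. By Fubini's theorem, for some $\xi$ the lower bound fails only on a set of measure at most
$$(1+4M^2\rho^{-2})(2\rho/r_1)^d.$$
This tends to zero with $\rho$, because $d\geq3$. Doob's inequality takes care of the upper bound, and the claim follows.

*Step 2: generations.* Apply lemma 3 with this $\rho$, and with $\bar\ell$ so small that the simplices of level $0$ which meet $Q'$ lie in $\{\omega=1\}$. Let $\mathcal S_0$ be the family of these simplices and $U$ their union. Put all $\phi_j=0$ outside $U$.

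We call *pieces* the fields $1_T\nabla\phi_j$, with $T$ of level $j$. They have mean zero and are constant on the simplices of level $j+1$. So they are mutually orthogonal, and $Y_j=\sum_{i<j}\nabla\phi_i$ is a martingale on $U$ with $\|Y_j\|_2\leq2M$.

To *delete* a piece means to put $\phi_j=0$ on $T$; this preserves (11). To *stop* on a simplex means to delete the pieces of that simplex and of all its subsimplices. By (11) we also have $|\nabla\phi_j|\leq C_dL$.

Choose integers $G$ and $I$ with
$$64M^2L^d\rho^{-2}/G\leq\eta',\qquad4M^2G/I\leq\eta^2.$$
We use lemma 4 with $\tau=\eta'/G^2$ and $B=1/\rho+C_dL$. Put $m_1=1$, $m_{s+1}=m_s^*$, and let $c_*$ be the least of $c_{m_1},\dots,c_{m_I}$. All these constants depend only on $d,M,\eta$.

We define $\mathcal S_1,\dots,\mathcal S_G$ inductively. Let $S\in\mathcal S_k$, $k<G$, have level $j$. Let $\mathcal B(S)$ be the family of maximal simplices $T\subset S$ such that $|Y_{i+1}-Y_j|>\rho/4$ somewhere in $T$, where $i$ is the level of $T$. By maximality,
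$$|Y_l-Y_j|\leq\rho/4\quad\begin{cases}\text{on }T\in\mathcal B(S)\text{ of level }i,&\text{for }j\leq l\leq i,\\ \text{on }S\setminus\bigcup\mathcal B(S),&\text{for all }l\geq j.\end{cases}\tag{15}$$
For $T\in\mathcal B(S)$ of level $i$, the pigeonhole principle gives $m=m(T)\in\{m_1,\dots,m_I\}$ with
$$\sum_{i+m\leq l<i+m^*}\int_T|\nabla\phi_l|^2\leq\frac1I\sum_{l\geq i}\int_T|\nabla\phi_l|^2.\tag{16}$$
Let $\mathcal S_{k+1}$ consist of all simplices of level $i+m^*$ in all these $T$.

For each such $T$,
$$\int_T|Y_{i+1}-Y_j|^2\geq L^{-d}(\rho/4)^2|T|.$$
On $T$, the field $Y_{i+1}-Y_j$ equals the sum of the pieces of those subsimplices of $S$, including $S$, which are not strictly contained in a member of $\mathcal B(S)$. Different $S$, of any generations, use different pieces. By orthogonality, the sum of $|T|$ over all generations is at most $64M^2L^d\rho^{-2}$. Since the sets $\bigcup\mathcal S_k$ decrease,
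$$\big|\textstyle\bigcup\mathcal S_G\big|\leq\eta'.$$

*Step 3: deletions.* Delete all pieces on the left side of (16). Their total energy is at most $4M^2G/I\leq\eta^2$. So the final value $Y$ of the new martingale satisfies
$$\|Y-\nabla w\|_{L^2(U)}\leq2\eta.\tag{17}$$
Choose $\xi$ for this martingale by step 1. Stop it at the first violation of (14), and also on the simplices of $\mathcal S_G$. Write $q_j=p+\xi+Y_j$ for the result. Then $|q_j|\leq B$, and (15) still holds.

*Step 4: the current.* Start with $J=p$. We proceed by generations and declare certain simplices *supplied*. On a supplied $S\in\mathcal S_k$ of level $j$, the current built up to generation $k$ will be constant, with
$$c_*^k\leq|J|\leq c_*^{-k},\qquad J\cdot q_j\geq\tfrac34\rho|J|.\tag{18}$$
All members of $\mathcal S_0$ are supplied.

Let $S\in\mathcal S_k$ be supplied, $k<G$, and let $T\in\mathcal B(S)$ have level $i$. By (15) and (18), $e=J/|J|$ satisfies $e\cdot q_i\geq\rho/2$ on $T$. By (11) we may apply lemma 4 with $q=q_i$, $m=m(T)$ and $\phi=\phi_i+\dots+\phi_{i+m-1}$. It gives $\zeta_T$, $J_T$ and $\mathcal G_T$.

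Replace $J$ on $T$ by $|J|J_T$. The change is divergence free and compactly supported in $T$. Declare the members of $\mathcal G_T$ supplied. They satisfy (18), because $q_{i+m^*}=q_{i+m}$ on $T$ after step 3. On the other simplices of level $i+m^*$ in $T$, stop the martingale and do nothing more. Call these simplices *abandoned*. By (d) and (14), their total measure is at most $G\tau+\eta'\leq2\eta'$.

*Step 5: conclusion.* With the pieces that remain, put
$$\psi=\psi_\xi+\sum_l\phi_l+\sum_T\zeta_T.$$
Each $\zeta_T$ vanishes on the members of $\mathcal G_T$. Almost every point falls under one of three cases.

- Outside $U$ we have $J=p$ and $|\nabla\psi|\leq1/4$.
- On an abandoned simplex produced by $T$, we have $p+\nabla\psi=q_{i+m}+\nabla\zeta_T$. So $J\cdot(p+\nabla\psi)\geq c_*|J|$ by (b).
- At any other point, let $S$, of level $j$, be the last supplied simplex containing it. Then $|p+\nabla\psi-q_j|\leq\rho/4$. By (18), $|J|\geq c_*^G$ and $J\cdot(p+\nabla\psi)\geq\rho|J|/2$.

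Moreover $|J|\leq c_*^{-G}$ and $|\nabla\psi|\leq1+B+1/c_*$. This proves all assertions except the estimate of $\nabla\psi-\nabla w$.

The martingale has been stopped on disjoint maximal simplices, whose union $N$ has measure at most $3\eta'$. Stopping replaces $Y$ by its mean on each of them. By (17) this changes $Y$, in $L^2$, by at most
$$\|Y\|_{L^2(N)}\leq2\eta+M|N|^{1/2}\leq4\eta.$$
The remaining errors are $2\eta$ from (17), $\eta$ from $Q\setminus U$, $\eta$ from $\psi_\xi$, and $G\sqrt\tau\leq\eta$ from the $\zeta_T$. The total is at most $9\eta$, q.e.d. ∎

THEOREM 2. *Let $d\geq3$, $u\in X$ and $\eta>0$, and let $w_n$ be an oscillation carried by $\{\nabla u\neq0\}$. Then there are $\beta<\infty$ and, along a subsequence, G-convergent matrices $a_n\in\mathcal M(1,\beta)$ such that*
$$\limsup\|R_nu-u-w_n\|\leq\eta.$$

Proof. It is enough to obtain a fixed multiple of $\eta$. By (5) there is a Lipschitz null sequence $h_n\in X$ with $|\nabla h_n|\leq M_0$ and $\limsup\|w_n-h_n\|\leq\eta$. Choose $\theta\in(0,M_0]$ such that
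$$\limsup\|\nabla h_n\|_{L^2(\{|\nabla u|<2\theta\})}\leq2\eta.$$
Choose $\eta_1>0$ with $\eta_1\|u\|+M_0(\eta_1|\Omega|)^{1/2}\leq\eta$. Let $\kappa,c$ be given by lemma 5 for $M_0/\theta$ and $\eta_1$.

Let $O$ be the union of the dyadic cubes of a fixed small side which lie in $\Omega$ and on which the mean $p$ of $\nabla u$ satisfies $|p|\geq\theta$. Put $p=0$ outside $O$, so that $\|p\|_2\leq\|u\|$. As the side tends to zero, so do
$$\epsilon=\|\nabla u-p\|_{L^2(O)}\qquad\text{and}\qquad|\{|\nabla u|\geq2\theta\}\setminus O|.$$
The side will be fixed last; note that $c$ does not depend on it.

Subdivide the cubes of $O$ into cells of side $s_n\to0$, with $\|h_n\|_\infty/s_n\to0$. In each cell truncate $h_n$ between $\pm M_0$ times the distance to the boundary of the cell. Call the result $h_n'$, and put $h_n'=0$ outside $O$. In $O$ it differs from $h_n$ on a set of vanishing measure. So $\limsup\|h_n'-w_n\|\leq4\eta$ if the side is small.

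For large $n$, apply lemma 5 in each cell, after scaling, to $p/|p|$ and $h_n'/|p|$, and multiply the results by $|p|$. We obtain $\psi_n\rightharpoonup0$ in $X$ and fields $J_n$, both zero outside $O$, such that
$$\operatorname{div}(J_n-p)=0,\qquad\|\psi_n-h_n'\|\leq\eta_1\|u\|,$$
$$|\nabla\psi_n|+|J_n|\leq|p|/c,\qquad J_n\cdot(p+\nabla\psi_n)\geq c|p||J_n|.$$
The set $O_n=\{x\in O:|J_n|\geq c|p|\}$ satisfies $|O\setminus O_n|\leq\eta_1|\Omega|$.

Put $b_n=b(J_n,p+\nabla\psi_n)$ where $J_n\neq0$, and $b_n=0$ elsewhere. By (3),
$$b_n(p+\nabla\psi_n)=J_n,\qquad0\leq b_n\leq(1+c^{-2})I.$$
By homogeneity and compactness, $b_n\geq c_1I$ on $O_n$, where $c_1>0$ depends only on $c$ and $d$. For $\Lambda>0$ define
$$a_n=I+\Lambda b_n,\qquad\beta=1+\Lambda(1+c^{-2}),$$
and extract a G-convergent subsequence. Then $z_n=u+\psi_n-R_nu\rightharpoonup0$, and
$$a_n\nabla(u+\psi_n)=(\nabla u+\Lambda J_n)+\nabla\psi_n+\Lambda b_n(\nabla u-p).$$
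Both $\operatorname{div}(\nabla u+\Lambda J_n)$ and $A_nR_nu$ are independent of $n$. Therefore
$$\langle A_nz_n,z_n\rangle=\int\big(\nabla\psi_n+\Lambda b_n(\nabla u-p)\big)\cdot\nabla z_n+o(1).$$
Since $a_n\geq I$, the Cauchy–Schwarz inequality gives
$$\limsup\|z_n\|\leq\limsup\|a_n^{-1/2}\nabla\psi_n\|_2+\beta^{1/2}\epsilon.$$
By the choice of $\eta_1$, $\|\nabla\psi_n\|_{L^2(O\setminus O_n)}\leq\eta$. Hence
$$\limsup\|z_n\|\leq\eta+(\Lambda c_1)^{-1/2}(\eta+M_0|\Omega|^{1/2})+\beta^{1/2}\epsilon.$$
Choose first $\Lambda$, and then the side of the dyadic cubes, so that this is at most $3\eta$. Then $\limsup\|R_nu-u-w_n\|\leq8\eta$, q.e.d. ∎

## 4. Arbitrary constraints

THEOREM 3. *Let $d\geq3$, or let $d=2$ and $K$ be convex. Then $K$ is stable if and only if (2) holds.*

Proof. Sufficiency is proposition 1. Let $K$ be stable.

Suppose $d\geq3$. If (2) fails, then $\operatorname{dist}(u+w_n,K)\geq2\eta>0$ along a subsequence. Theorem 2, applied to this subsequence, contradicts (7).

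Suppose $d=2$ and $K$ convex. By lemma 1 the solutions converge, so (iv) of theorem 1 holds. Given $u\in K$, apply lemma 2 with $\varphi=\gamma|\nabla u|$ and the sequence $k_n$ from the proof of theorem 1. By (7), $\nabla R_nu\to\nabla u$ in $L^2(\Omega\setminus E_K)$. This forces $\nabla u=0$ a.e. outside $E_K$. So (iv) implies (2), q.e.d. ∎

REMARK. Stability can be tested on isotropic coefficients alone. By [12], every $a_n\in\mathcal M(\alpha,\beta)$ is the G-limit of scalar coefficients $a_{n,k}\in\mathcal M(\alpha/C_d,C_d\beta)$. The function $\operatorname{dist}(\cdot,K)$ is sequentially weakly lower semicontinuous. So, given $u\in K$, we can choose $k(n)$ such that $a_{n,k(n)}$ G-converges to $a_0$ and
$$\operatorname{dist}(A_{n,k(n)}^{-1}A_0u,K)\geq\operatorname{dist}(R_nu,K)-1/n.$$
Thus (7) for isotropic sequences implies (7) in general.

Stability under linear perturbations also implies stability under nonlinear ones.

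COROLLARY 1. *Under the assumptions of theorem 3, let $K$ be stable. Let $W_n(x,\xi)$ be measurable in $x$ and convex in $\xi$, with $\alpha|\xi|^2\leq W_n\leq\beta|\xi|^2$. If $\Phi_n(u)=\int W_n(x,\nabla u)$ $\Gamma$-converges to $\Phi_0$ for weak sequential convergence in $X$, then the restrictions to $K$ $\Gamma$-converge to the restriction of $\Phi_0$.*

Proof. We only need recovery sequences in $K$. Let $u\in K$, and let $u+w_n$ be a recovery sequence in $X$. Replace $w_n$ by its truncation (5). This raises the upper limit of the energies by an amount which vanishes with $\eta$.

Next apply (6) with $\varphi=1_{\{\nabla u\neq0\}}$. This does not raise the upper limit, because $W_n\geq0=W_n(x,0)$ and the integrals are equi-Lipschitz on bounded sets of $L^2$ fields. By (2), the resulting sequence is at vanishing distance from $K$. A diagonal argument in $\eta$ ends the proof, q.e.d. ∎

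The following examples show that the assumptions of theorem 3 cannot be dropped.

EXAMPLE 1. Let $\Omega=(-1,1)$ and let $K$ be the convex set where $u'\geq0$ a.e. on $(-1,0)$. We have $a_n(R_nu)'=a_0u'+c_n$ with constants $c_n\to0$. So for $u\in K$,
$$R_nu+\alpha^{-1}|c_n|(1-|x|)\in K,$$
and $K$ is stable. But (2) fails for $u=1-|x|$ and $w_n=2\sin(n\pi x)/(n\pi)$.

EXAMPLE 2. Let $d=2$. For a disc $B=B(z,r)\subset\Omega$, let $\bar u_B$ be the mean of $u$ on $B(z,r/2)$, and put
$$m_B(u)=\Big(\bar u_B-\frac2r\int_{r/2}^r\max_{\partial B(z,s)}u\,ds\Big)_+.$$
The Sobolev inequality on circles and Poincaré's inequality give, with $w=u-v$,
$$|m_B(u)-m_B(v)|^2\leq\frac Cr\|w-\bar w_B\|_{L^2(B)}\|\nabla w\|_{L^2(B)}\leq C\|\nabla w\|_{L^2(B)}^2.$$
Let $m_k=(\sum m_B^2)^{1/2}$, the sum being over the discs inscribed in the dyadic squares of side $2^{-k}$ contained in $\Omega$. The $m_k$ are positively homogeneous, sequentially weakly continuous and equi-Lipschitz. So
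$$K=\{u:\ m_k(u)\leq1\text{ for every }k\}$$
is sequentially weakly closed.

Let $u\in K$. Let $v$ be the difference between $R_nu$ and its $a_n$-harmonic replacement in the discs of the $k$-th family. By the maximum principle, $m_k(R_nu)\leq C\|v\|$. Moreover
$$\alpha\|v\|^2\leq\langle A_0u,v\rangle,\qquad\|v\|_2\leq C2^{-k}\|v\|.$$
Since $L^2$ is dense in $X^*$, it follows that $m_k(R_nu)\to0$ as $k\to\infty$, uniformly in $n$. With weak continuity this gives $\limsup_n\sup_km_k(R_nu)\leq1$. By homogeneity (7) holds, so $K$ is stable.

Now take $u\in K$ with $\nabla u\neq0$ on a dyadic square. Let $w_n=M(r/2-|x-z|)_+$ in each disc of the $n$-th family inside that square, and $w_n=0$ elsewhere. For large $n$ we have $m_n(u+w_n)\geq cM-C\|u\|$. So (2) fails if $M$ is large. In particular, theorem 2 is false in the plane.

## 5. Application to constraints of infinite rank

Let $d\geq2$, let $S$ be a bounded linear map from $X$ into a Hilbert space, and let $y=Su^*$. As in [16], consider
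$$K_\varepsilon=\{u\in X:\ \|Su-y\|\leq\varepsilon\}.$$

COROLLARY 2. *Let $\varepsilon>0$. The optimal solutions on $K_\varepsilon$ converge weakly, for every G-convergent sequence and all $\lambda,f$, if and only if the restriction of $S$ to $W_0^{1,\infty}(\Omega)$ is compact. In this case the values converge and the multipliers converge strongly.*

Proof. Since $u^*$ is an interior point, $E_{K_\varepsilon}=\Omega$. Compactness of the restriction means that $Sh_n\to0$ for every Lipschitz null sequence in $X$.

If the solutions converge, apply (iv) of theorem 1 to $u^*+th_n$. It gives $t\limsup\|Sh_n\|\leq\varepsilon$ for every $t>0$, so $Sh_n\to0$.

Conversely, by (5) compactness gives $Sw_n\to0$ for every oscillation. For $u\in K_\varepsilon$ and $0<t<1$ we then have $(1-t)u+tu^*+w_n\in K_\varepsilon$ for large $n$. Hence (2) holds, and proposition 1 and lemma 1 apply, q.e.d. ∎

For finite rank, one condition serves for both $\varepsilon>0$ and $\varepsilon=0$ (see [16]). This is no longer true even for compact $S$.

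EXAMPLE 3. Let $\varphi\in C_c^\infty(\Omega)$ equal $1$ on an open cube $P$. Put $g_k=k^{-1}\varphi\sin(kx_1)$, $y=0$, and
$$Su=\Big(2^{-k}\int\nabla u\cdot\nabla g_k\Big)_{k\geq1}\in\ell^2.$$
The map $S$ is compact, so the solutions converge for every $\varepsilon>0$.

The set $K_0$ contains $\partial_2\psi$ for every $\psi\in C_c^\infty(P)$, hence $P\subset E_{K_0}$ up to a null set. The functionals $\mu_k=-\Delta g_k$ vanish on $K_0$ and tend weakly to zero. But $|\nabla g_k|=|\cos(kx_1)|$ does not tend to zero in measure on $P$. By theorem 1, every class $\mathcal M(\alpha,\beta)$ with $\alpha<\beta$ contains a G-convergent sequence for which, for some $f$, the solutions with $\varepsilon=0$ do not converge weakly to the solution of the limit problem.
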